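# Riemannian Consensus Beyond the Convexity Radius: A Sphere Theorem in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when curvature bounds alone guarantee that intrinsic Riemannian consensus has no spurious local minimizers. Suppose the manifold is complete and simply connected, its sectional curvatures are positive with $K_{\min}/K_{\max}\ge 3/10$, and its dimension $d$ exceeds an absolute constant. We prove that on every connected network, every local minimizer of the disagreement is a consensus, and every other smooth equilibrium has $\Omega(d)$ unstable directions. After a randomized warm-up from arbitrary initial states, the standard consensus step then converges linearly with high probability. The ratio $3/10$ cannot be replaced by any number below $1/4$. Under the same hypotheses, every nonconstant harmonic map from a closed manifold has Morse index $\Omega(d)$. In high dimension, this lowers the constant in the harmonic-map form of the Lawson–Simons problem from $0.83$ to $0.3$. The conjectured value $1/4$ is not reached.

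## I. Introduction

Decentralized methods on a manifold $\mathcal M$ rely on a consensus step. With communication weights $W=[w_{ij}]$, the usual intrinsic step is

$$x_i^+=\mathrm{Exp}_{x_i}\Big(s\sum_{j=1}^n w_{ij}\,\mathrm{Log}_{x_i}x_j\Big).\tag{1}$$

On Hadamard manifolds it converges linearly [2]. Sahinoglu and Shahrampour [1] extended this to sectional curvatures in $[K_{\min},K_{\max}]$ with $K_{\max}>0$, provided the agents stay in a convex set of diameter below the convexity radius. They single out linear convergence on general manifolds as an important open problem.

In that local analysis, positive curvature only weakens convexity. Globally it can help: a loop of agents is trapped on a flat torus but slides off a sphere. In this paper we study whether the two numbers $K_{\min}$ and $K_{\max}$ can replace the restriction on the domain. There are two difficulties.

*(i) Network Challenge:* An arbitrary weighted graph can be stretched across the manifold, so its edges can lie anywhere and point in any direction. We handle all networks at once with one random deformation of $\mathcal M$ that shortens every tangent vector in mean square.

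*(ii) Curvature Challenge:* On the round sphere, conformal vector fields provide such a deformation. Earlier constructions perturb these fields and need nearly constant curvature. At ratio $3/10$ the metric can be far from round, and nothing is assumed about derivatives of the curvature.

Our *technical contributions* are the following. The first three assume that $\mathcal M$ is complete and simply connected, that $K_{\min}\ge\frac3{10}K_{\max}>0$, and that $d\ge d_0$ for an absolute constant $d_0$.

- We construct the deformation from differences of distance functions, using concentration of measure (Theorem III.1). Consequently no connected network has a spurious local minimizer, and smooth non-consensus equilibria have index $\Omega(d)$ (Theorem III.2).
- The same index bound holds for nonconstant harmonic maps from closed manifolds and for closed minimal surfaces of any genus (Corollary III.3).
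- From any initial states, $\tilde O(n^2/(1-\sigma_2(W)))$ rounds of randomized Fréchet averaging bring the agents, with high probability, to a region where (1) converges linearly (Theorem IV.1). The constants here depend on the manifold.
- For every $\delta<1/4$ and every even $d\ge4$, some simply connected $d$-manifold with $K_{\min}/K_{\max}>\delta$ carries a network on which (1) has an attracting non-consensus equilibrium (Theorem V.1).

**Table I.** Curvature conditions that exclude stable nonconstant objects in closed simply connected manifolds.

| Reference | $K_{\min}/K_{\max}$ | Dimension | Object |
|---|---|---|---|
| Markdahl et al. [5] | $1$ | $d\ge2$ | equilibria of chordal consensus |
| Howard [9] | $>\delta(d)$, with $\delta(d)\to1$ | $d\ge3$ | harmonic maps |
| Okayasu [10] | $\ge0.83$ | $d\ge3$ | harmonic maps |
| See [11] | $\ge0.77$ | – | minimal submanifolds |
| Micallef and Moore [12] | $>1/4$ | $d\ge4$ | harmonic 2-spheres |
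| **This work** | $\ge0.3$ | $d\ge d_0$ | equilibria of (1), harmonic maps, minimal surfaces |

### A. Literature Review

**Local Riemannian Consensus:** Tron, Afsari and Vidal [3] proved local convergence of intrinsic consensus under bounded curvature. Linear rates appear in [1], [2], and for exact Fréchet averaging in Nguyen and Uribe [4]. In positive curvature, these rates require the agents to lie in a small convex set.

**Global Synchronization:** Guarantees for all connected graphs are known for chordal consensus on round spheres [5] and on Stiefel manifolds [6]. They use the algebraic form of those spaces. Markdahl [7] showed that long cycles are multistable on every closed manifold that is not simply connected, and that simple connectivity alone does not suffice.

**Stability under Curvature Pinching:** Lawson and Simons [8] averaged the second variation over a family of vector fields. They conjectured that closed, simply connected, strictly quarter-pinched manifolds contain no stable minimal submanifolds. For the corresponding question on harmonic maps, Okayasu's $0.83$ is the best dimension-free constant we know of; see [11] for a recent account. We use their averaging principle, together with the connection on $T\mathcal M\oplus\mathbb R$ that goes back to Ruh [13] and is used in [10]. The new ingredients are the choice of fields and the use of concentration.

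## II. Preliminaries

### A. Background on Riemannian Geometry

Let $(\mathcal M,g)$ have dimension $d$ and distance $\operatorname{dist}$. Write $\mathcal R(u,v)=\langle R(u,v)v,u\rangle$, the sectional curvature multiplied by $|u\wedge v|^2$. For a vector field $V$ and a tangent vector $v$, define

$$Q_V(v)=|\nabla_vV|^2-\mathcal R(V,v).$$

If $L$ denotes the Lie derivative, then

$$\tfrac12(L_Xg)(v,v)=\langle\nabla_vX,v\rangle,\qquad \tfrac12(L_V^2g)(v,v)=Q_V(v)+\langle\nabla_v\nabla_VV,v\rangle.\tag{2}$$

The index form of a geodesic $\alpha:[0,1]\to\mathcal M$ is $I_\alpha(J)=\int_0^1\big(|J'|^2-\mathcal R(J,\dot\alpha)\big)$. Suppose $\alpha$ is minimizing and its endpoints are not cut points of each other. Then the Hessian of $\frac12\operatorname{dist}^2$ at $(J(0),J(1))$ is at most $I_\alpha(J)$, with equality for Jacobi fields.

### B. Problem Formulation

The *disagreement* of $x\in\mathcal M^n$ is

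$$\mathcal E(x)=\frac14\sum_{i,j}w_{ij}\operatorname{dist}^2(x_i,x_j),$$

and (1) is a gradient step on $\mathcal E$. A *consensus* has $x_1=\dots=x_n$. A *smooth equilibrium* is a critical point of $\mathcal E$ at which no two neighbors are cut points of each other. Its *index* is the number of negative eigenvalues of $\operatorname{Hess}\mathcal E$. As in [1], $\operatorname{Var}(x)=\min_o\frac1n\sum_i\operatorname{dist}^2(x_i,o)$.

### C. Technical Assumptions

**Assumption II.1.** The network is connected, and $W$ is symmetric and doubly stochastic with $w_{ii}\ge1/2$. We write $\gamma=1-\sigma_2(W)>0$, where $\sigma_2$ is the second largest singular value.

The diagonal condition can be arranged by passing to $(I+W)/2$, which only halves $\mathcal E$.

**Assumption II.2.** $\mathcal M$ is complete and simply connected, with sectional curvatures in $[K_{\min},K_{\max}]$, where $K_{\min}\ge\frac3{10}K_{\max}>0$.

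We rescale so that the curvatures lie in $[1,\lambda^2]$ with $\lambda^2=10/3$. Note that

$$\cos(\pi/\lambda)=-0.1493\ldots<-1/7.\tag{3}$$

**Lemma II.3** (Comparison geometry [14], [15]). *Under Assumption II.2 the following hold.*

1. *(Myers, Klingenberg) $\mathcal M$ is compact, its diameter is at most $\pi$, and its injectivity radius is at least $\pi/\lambda$.*
2. *(Rauch) Where $0<r=\operatorname{dist}(y,\cdot)<\pi/\lambda$, the eigenvalues of $\operatorname{Hess}r$ on $(\nabla r)^\perp$ lie in $[\lambda\cot\lambda r,\cot r]$. At such radii, $\|d\mathrm{Exp}_y\|\le1$ and $\|d\mathrm{Log}_y\|\le\lambda r/\sin\lambda r$.*
3. *(Toponogov) If minimizing geodesics from $x$ to $y$ and $y'$ have lengths $r,r'$ and angle $\varphi$, then $\cos r\cos r'+\sin r\sin r'\cos\varphi\le\cos\operatorname{dist}(y,y')$.*
4. *(Bishop–Gromov) Every ball of radius $\pi/2$ contains at least half the volume of $\mathcal M$.*

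**Lemma II.4** (Poincaré inequality on the sphere). *If $f:\mathbb S^{d-1}\to\mathbb R$ is odd and $A$-Lipschitz, then $\mathbb Ef^2\le A^2/(d-1)$ under the uniform measure.*

## III. Global Landscape of the Consensus Step

The main step is a statement about the manifold alone.

**Theorem III.1** (Contracting deformation). *There are absolute constants $d_0,\kappa,C>0$ with the following property. Let Assumption II.2 hold with $d\ge d_0$. Then there are vector fields $V,X$, depending smoothly on a uniformly random point of the unit tangent bundle, such that every unit tangent vector $v$ satisfies*

$$\mathbb E\big[Q_V(v)+\langle\nabla_vX,v\rangle\big]\le-\kappa,\qquad \mathbb E\langle V,v\rangle^2\le C/d.\tag{4}$$

To build $V$, take a random geodesic segment of length $\pi/\lambda$ with endpoints $y_\pm$. The field is a scalar multiple of the gradient of $\cos\operatorname{dist}(y_+,\cdot)-\cos\operatorname{dist}(y_-,\cdot)$. This function changes sign when the segment is reversed. In high dimension, any fixed point therefore lies almost on the bisector of $y_\pm$, and any fixed direction is almost tangent to it. The estimate then reduces to a scalar inequality.

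**Theorem III.2** (Sphere theorem for consensus). *Let Assumptions II.1 and II.2 hold with $d\ge d_0$. Then:*

1. *Every local minimizer of $\mathcal E$ on $\mathcal M^n$ is a consensus. No smoothness at the minimizer is assumed.*
2. *Every smooth equilibrium other than a consensus has index at least $cd$, where $c>0$ is absolute.*

At such an equilibrium the derivative of (1) is $I-s\operatorname{Hess}\mathcal E$. It thus has at least $cd$ expanding directions for every $s>0$, regardless of the network.

**Corollary III.3.** *Let Assumption II.2 hold with $d\ge d_0$. Every nonconstant smooth harmonic map from a closed connected Riemannian manifold into $\mathcal M$ has Morse index at least $cd$. So does every closed immersed minimal surface, for the area functional.*

**Remark III.4.** The order $d$ is optimal, since a great circle in $\mathbb S^d$ has index $d-1$. Theorem III.1 and Corollary III.3 fail at ratio $1/4$, because a projective line in complex projective space minimizes energy in its homotopy class.

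## IV. Linear Convergence from Arbitrary Initial States

Step (1) cannot leave an exact equilibrium, so a guarantee for all initial states needs a perturbation. Algorithm 1 begins with a randomized weighted Fréchet mean. It uses one exchange with neighbors per round and private randomness only. The agents never compute the fields of Theorem III.1.

**Algorithm 1: Riemannian Consensus with Randomized Warm-Up**

*Input:* any $x\in\mathcal M^n$ and a failure probability $\vartheta\in(0,1)$. Set $\ell=C_1\log\frac{2n}{\gamma\vartheta}$.

1. For $\beta=1,2,4,\dots$, ending with the first value that is at least $C_2n\ell/\gamma$, run $\lceil C_3\beta n\ell\rceil$ rounds. In each round, all agents simultaneously and independently draw new states. Agent $i$ uses the density proportional to
$$z\mapsto\exp\Big(-\frac\beta2\sum_jw_{ij}\operatorname{dist}^2(z,x_j)\Big).$$
2. Iterate (1) with $s=1/2$.

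**Theorem IV.1.** *Let Assumptions II.1 and II.2 hold with $d\ge d_0$. There are positive constants $C_1,C_2,C_3,C,c$, depending only on $(\mathcal M,g)$, such that the warm-up takes at most $Cn^2\ell^2/\gamma$ rounds. For every initial configuration, with probability at least $1-\vartheta$, the iterates $x^t$ of the second phase are well defined and satisfy*

$$\operatorname{Var}(x^t)\le C(1-c\gamma)^t\qquad\text{for all }t\ge0.$$

**Remark IV.2.** Up to logarithms, the dependence on $\gamma$ is that of ordinary Euclidean averaging. We count communication rounds and assume exact local sampling. No invariance of a convex domain is assumed.

## V. Failure Below Quarter Pinching

**Theorem V.1.** *For every $0<\delta<1/4$ and $k\ge2$, there are a positively curved metric on $\mathbb{CP}^k$ with $K_{\min}/K_{\max}>\delta$ and a network satisfying Assumption II.1 with the following property. The disagreement has a smooth non-consensus equilibrium with positive definite Hessian. This equilibrium attracts an open set of initial states under (1), for every $0<s\le1/2$.*

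Since $\mathbb{CP}^k$ is simply connected, the infimum of the ratios for which Theorem III.2(1) holds in all large dimensions lies in $[1/4,3/10]$.

## VI. Conclusion

On simply connected manifolds of high dimension, a curvature ratio of $3/10$ removes the need for a convex domain in Riemannian consensus, while a ratio below $1/4$ does not. Our argument does not close this gap. It also gives a large $d_0$, which we have not optimized, so it says nothing in low dimension. Finally, we have not proved that the deterministic step converges from almost every initial configuration; that would require control of trajectories near the cut locus.

## Appendix

### A. Auxiliary Lemmas

Put $\eta=1/28$ and $\zeta(t)=(1-t^2)/(t+1/7)$. The function $\zeta$ is decreasing on $(-1/7,1]$. For $y\in\mathcal M$, define

$$N_y=\cos\operatorname{dist}(y,\cdot),\qquad B_y=\operatorname{Hess}N_y+N_y\,\mathrm{Id}.$$

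By (3) and Lemma II.3(1), $N_y(x)$ is smooth in $(x,y)$ wherever it exceeds $-1/7$.

**Lemma A.1.** *Where $N_y>-1/7$, we have $0\preceq B_y\preceq\zeta(N_y)\,\mathrm{Id}$.*

*Proof.* The operator $B_y$ vanishes at $y$ and in the radial direction. By Lemma II.3(2), its other eigenvalues lie in $[0,\sin r\,(\cot r-\lambda\cot\lambda r)]$.

Let $f(r)=\sin r\,(\cos r+1/7)$ and $w=f'\sin\lambda r-\lambda f\cos\lambda r$. Then

$$w'=(f''+\lambda^2f)\sin\lambda r=\tfrac13(1-2\cos r)\sin r\sin\lambda r.$$

So $w$ first decreases and then increases on $[0,\pi/\lambda]$. Also $w(0)=0$, and $w(\pi/\lambda)=\lambda f(\pi/\lambda)<0$ by (3). Hence $w\le0$. Where $f>0$, this gives

$$\lambda\cot\lambda r\ge\frac{f'}f=\cot r-\frac{\sin r}{\cos r+1/7}.\qquad\blacksquare$$

**Lemma A.2.** *There are absolute constants $\tau\in(0,\eta/3]$ and $c_1>0$ such that, for all $t\in[-\eta,1]$ and $b\in[0,14]$,*

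$$\tfrac74(t+\eta)\,b\,\big(\zeta(t-\tau)-b\big)-b-\eta+2\tau\le-c_1.$$

*Proof.* By compactness, it suffices to show that the left side is negative when $\tau=0$. Put $a=t+\eta$. The case $a=0$ is clear. For $a>0$, maximizing over $b\ge0$ bounds the left side by

$$\frac{7\,\big(a\zeta(t)-4/7\big)_+^2}{16a}-\frac1{28}.$$

It therefore suffices to show

$$a\zeta(t)=\frac{a(1-t^2)}{a+3/28}<\frac47+\frac27\sqrt a.$$

- If $a\le1/7$, then $a/(a+3/28)\le4/7$.
- On $[1/7,1/4]$, the function $a/(a+3/28)-\frac27\sqrt a$ has derivative at least $0.84-1/\sqrt7>0$. Its value at $1/4$ is $\frac7{10}-\frac17<\frac47$.
- If $a\ge1/4$, then $t>0$ and
$$(t+\tfrac1{28})(1-t^2)-\tfrac7{10}(t+\tfrac17)\le\tfrac3{10}t-t^3-\tfrac9{140}\le\tfrac1{5\sqrt{10}}-\tfrac9{140}<0.$$
Thus $a\zeta(t)<\frac7{10}<\frac57\le\frac47+\frac27\sqrt a$. $\blacksquare$

On $T\mathcal M\oplus\mathbb R$ we use the metric connection

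$$D_v(V,\phi)=\big(\nabla_vV+\phi v,\ \partial_v\phi-\langle V,v\rangle\big).$$

The section $e_y=(\nabla N_y,N_y)$ has unit length, and $D_ve_y=(B_yv,0)$.

**Lemma A.3.** *Let $(V,\phi)=m\,e$, where $m$ is a smooth function and $e$ is a smooth unit section near its support. Set $X=2\phi V-m\nabla m$. Then, for unit $v$,*

$$Q_V(v)+\langle\nabla_vX,v\rangle\le m\big(m|D_ve|^2-\operatorname{Hess}m(v,v)-m\big)+4\langle V,v\rangle^2.\tag{5}$$

*Proof.* Write $a=\langle V,v\rangle$ and $Q_1=|\nabla_vV|^2-|V|^2+a^2$. The curvature is at least $1$, so $Q_V(v)\le Q_1$. Expanding the definition of $D$ gives

$$|D_v(me)|^2-m^2=Q_1+\langle\nabla_v(2\phi V),v\rangle+(\partial_v\phi-2a)^2-4a^2.$$

Since $|e|=1$, we also have $|D_v(me)|^2=(\partial_vm)^2+m^2|D_ve|^2$. Subtract $\langle\nabla_v(m\nabla m),v\rangle=(\partial_vm)^2+m\operatorname{Hess}m(v,v)$ from both sides and drop $(\partial_v\phi-2a)^2$. $\blacksquare$

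### B. Proof of Theorem III.1

Here $C$ denotes absolute constants.

*Step 1: the fields.* Let $\psi$ be the convolution of $(t+\eta-\tau)_+$ with an even smooth probability density supported in $[-\tau,\tau]$. Then $\psi$ is convex, vanishes for $t\le-\eta$, and equals $t+\eta-\tau$ for $t\ge-\eta+2\tau$. Consequently,

$$\psi(t)\le(t+\eta)\psi'(t),\qquad\psi(t)-t\psi'(t)\ge(\eta-2\tau)\psi'(t).\tag{6}$$

The first inequality is convexity. The second is immediate in each of the ranges $t\le-\eta+2\tau$ and $t\ge-\eta+2\tau$.

Let $\chi:\mathbb R\to[0,1]$ be smooth and even, equal to $1$ on $[-\tau,\tau]$, and supported in $[-2\tau,2\tau]$. Draw $p$ from normalized volume, and then $\xi$ uniformly from the unit sphere of $T_p\mathcal M$. Set

$$y_\pm=\mathrm{Exp}_p\big(\pm\tfrac{\pi}{2\lambda}\xi\big),$$

and abbreviate $N_{y_\pm},B_{y_\pm},e_{y_\pm}$ to $N_\pm,B_\pm,e_\pm$. Define

$$\bar N=\tfrac12(N_++N_-),\qquad\tilde N=\tfrac12(N_+-N_-),\qquad m=\psi(\bar N)\chi(\tilde N).$$

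On the support of $m$ we have $N_\pm\ge-\eta-2\tau>-1/14$. Thus $m$ is smooth, and $e_\pm$ are smooth near its support.

By Lemma II.3(1), $\operatorname{dist}(y_+,y_-)=\pi/\lambda$. Toponogov's inequality says that $\langle e_+,e_-\rangle\le\cos(\pi/\lambda)$. With (3), this gives

$$|e_+-e_-|^2\ge16/7.\tag{7}$$

Put $e=(e_+-e_-)/|e_+-e_-|$, and define $V$ and $X$ as in Lemma A.3.

*Step 2: concentration.* Fix $x$, a unit vector $v\in T_x\mathcal M$, and $p$. Replacing $\xi$ by $-\xi$ swaps $y_+$ and $y_-$. Hence $\tilde N(x)$ and $\langle V(x),v\rangle$ are odd in $\xi$.

The maps $\xi\mapsto y_\pm$ are $1$-Lipschitz, so $\tilde N(x)$ is $1$-Lipschitz in $\xi$. Moreover, $\nabla N_y(x)=\frac{\sin r}r\mathrm{Log}_xy$ with $r=\operatorname{dist}(x,y)$. By Lemma II.3(2), its derivative in $y$ has norm at most $C$ where $N_y(x)\ge-1/14$. Together with (7), this shows that $\langle V(x),v\rangle$ is $C$-Lipschitz in $\xi$.

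Lemma II.4 and Chebyshev's inequality give

$$\mathbb E\langle V,v\rangle^2\le C/d,\qquad\mathbb P\big(|\tilde N(x)|\ge\tau\big)\le C/d.\tag{8}$$

*Step 3: the estimate near the bisector.* Let $Y$ be the first term on the right of (5), evaluated at $(x,v)$. It vanishes off the support of $m$. On the support, $|\nabla N_\pm|\le1$ and $0\preceq B_\pm\preceq14\,\mathrm{Id}$. So $|Y|\le C$ always.

Suppose $|\tilde N(x)|<\tau$ and $\bar N(x)\ge-\eta$. Let $b=\frac12\langle(B_++B_-)v,v\rangle$ and $z=\zeta(\bar N-\tau)$. Lemma A.1 gives $|B_\pm v|^2\le z\langle B_\pm v,v\rangle$. Therefore

$$|(B_+-B_-)v|^2=2|B_+v|^2+2|B_-v|^2-|(B_++B_-)v|^2\le4b(z-b).$$

By (7),

$$|D_ve|^2\le\frac{|(B_+-B_-)v|^2}{|e_+-e_-|^2}\le\tfrac74\,b(z-b).$$

Near $x$ we have $m=\psi(\bar N)$, so $\operatorname{Hess}m(v,v)\ge\psi'(\bar N)(b-\bar N)$. Now (6) and Lemma A.2 yield

$$Y\le\psi(\bar N)\psi'(\bar N)\Big[\tfrac74(\bar N+\eta)b(z-b)-b-\eta+2\tau\Big]\le-c_1\psi(\bar N)\psi'(\bar N).$$

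Thus $Y\le0$ whenever $|\tilde N(x)|<\tau$. If in addition $N_+(x)\ge0$, then $\bar N\ge-\tau\ge-\eta+2\tau$, and $Y\le-c_1\eta/3$.

*Step 4: averaging.* The geodesic flow preserves the uniform measure on the unit tangent bundle, so $y_+$ is uniform on $\mathcal M$. By Lemma II.3(4), $\mathbb P(N_+(x)\ge0)\ge1/2$. Combining (5), (8) and Step 3,

$$\mathbb E\big[Q_V(v)+\langle\nabla_vX,v\rangle\big]\le-\frac{c_1\eta}6+\frac Cd.$$

Take $\kappa=c_1\eta/12$ and $d_0\ge C/\kappa$. $\blacksquare$

### C. Proof of Theorem III.2 and Corollary III.3

*Local minimizers.* Put $V_0=\mathbb E(X-\nabla_VV)$. By (2) and (4), $L_{V_0}g+\mathbb EL_V^2g\preceq-2\kappa g$. Approximate the expectation uniformly by a Riemann sum, and absorb the square roots of its weights into the fields. This gives smooth fields $V_1,\dots,V_q$ with

$$L_{V_0}g+\sum_{a=1}^qL_{V_a}^2g\preceq-\tfrac32\kappa g.$$

Let $\Phi_t^a$ be the flow of $V_a$. For all small $t$, Taylor's formula gives

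$$(\Phi^0_{t^2})^*g+\sum_{a=1}^q\big[(\Phi^a_t)^*g+(\Phi^a_{-t})^*g\big]\preceq(2q+1-\kappa t^2)g.$$

Integrate this along a minimizing geodesic parametrized on $[0,1]$. The integral of the squared speed of each image curve is at least the squared distance between its endpoints. Hence

$$F\circ\Phi^0_{t^2}+\sum_{a=1}^q\big[F\circ\Phi^a_t+F\circ\Phi^a_{-t}\big]\le(2q+1-\kappa t^2)F\tag{9}$$

for every nonnegative combination $F$ of squared distances, with the flows acting on all arguments at once.

Take $F=\mathcal E$. At a local minimizer, the left side is at least $(2q+1)\mathcal E$ for small $t$. Thus $\mathcal E=0$, which on a connected network means consensus.

*Index.* Let $x$ be a smooth non-consensus equilibrium. Let $\alpha_e$ be the minimizing geodesic of an edge $e$, with length $l_e$. Consider $H^1$ fields $J$ along the edges that agree at each vertex and are constant on edges of length zero. Define $I(J)=\sum_ew_eI_{\alpha_e}(J)$. Let $\mu$ be the measure with density $w_el_e^2$ on edge $e$, and let $|\mu|>0$ be its total mass.

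The $X$ term in (4) integrates to the first variation of $\mathcal E$, which is zero. Hence

$$\mathbb EI(V)\le-\kappa|\mu|,\qquad I(J)\ge-\lambda^2\|J\|_{L^2(\mu)}^2.$$

The form $I$ has discrete spectrum in $L^2(\mu)$. Let $J_1,\dots,J_\nu$ be an orthonormal basis of eigenfields for its negative eigenvalues. By Minkowski's inequality, (4) and Cauchy–Schwarz,

$$\mathbb E\langle V,J_k\rangle_{L^2(\mu)}^2\le\frac Cd\Big(\int|J_k|\,d\mu\Big)^2\le\frac Cd|\mu|.$$

Thus $-\kappa|\mu|\ge\mathbb EI(V)\ge-\lambda^2\nu C|\mu|/d$, so $\nu\ge cd$.

The Hessian of $\mathcal E$ at the vertex values of $J$ is at most $I(J)$. Evaluation at the vertices therefore maps the span of the $J_k$ injectively onto a subspace on which the Hessian is negative definite.

*Harmonic maps.* For a nonconstant harmonic map $u$, apply (4) to the images under $du$ of an orthonormal frame, and integrate. The $X$ term vanishes by harmonicity. The second variation $I$ therefore satisfies

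$$\mathbb EI(V\circ u)\le-\kappa\int|du|^2,\qquad I(J)\ge-\lambda^2\int|du|^2|J|^2.$$

Repeat the preceding count with $\mu=(|du|^2+\epsilon)\,d\mathrm{vol}$ and let $\epsilon\downarrow0$.

Finally, a minimal surface is harmonic for its induced metric. Under any variation, area is at most energy, with equality initially. Its area index is therefore at least its energy index. $\blacksquare$

### D. Proof of Theorem IV.1

Here $C,c$ depend only on $(\mathcal M,g)$, and volume is normalized to one. Fix $\beta\ge1$ with $1+\log\beta\le\ell$. Define

$$H(x,z)=\tfrac12\sum_{i,j}w_{ij}\operatorname{dist}^2(z_i,x_j),\qquad h(x)=\min_zH(x,z),\qquad Z(x)=\int e^{-\beta H(x,z)}dz.$$

The triangle inequality and $w_{ii}\ge1/2$ give $\mathcal E\le3h$.

One warm-up round has kernel $P(x,dz)=e^{-\beta H(x,z)}dz/Z(x)$. Since $H$ is symmetric, $P$ is reversible for the measure $\varpi(dx)=Z(x)dx$, whose mass is at most one. Write $\Pi=e^{-\beta H}dx\,dz$.

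Integrating over balls of radius $1/\beta$ around the minimizing $z_i$, and using nonnegativity of the relative entropy of $P(x,\cdot)$ with respect to volume, we get

$$\beta h(x)\le\beta\int H(x,z)P(x,dz)\le-\log Z(x)\le\beta h(x)+C_0n\ell.\tag{10}$$

*Step 1: a Hardy inequality.* We adapt the Lyapunov-function method of [16]. Let the fields $V_a$ act on all $2n$ arguments. Dividing (9) by $t^2$ gives $V_0H+\sum_{a\ge1}V_a^2H\le-\kappa H$ in the sense of distributions.

Let $b_a$ be the divergence of $V_a$ on $\mathcal M^{2n}$, so that $|b_a|+|V_ab_a|\le Cn$. Set $S_a=\beta V_aH-b_a$. Then $\int V_aF\,d\Pi=\int FS_a\,d\Pi$ for Lipschitz $F$. For Lipschitz $G$, test the distributional inequality against $\beta G^2e^{-\beta H}$:

$$\int\Big[\beta G^2V_0H+\sum_{a\ge1}(G^2S_a-2GV_aG)(S_a+b_a)\Big]d\Pi\le-\kappa\beta\int G^2H\,d\Pi.$$

Pointwise, $G^2S_a^2-2GS_aV_aG\ge-(V_aG)^2$. Integration by parts gives

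$$\int(G^2S_a-2GV_aG)b_a\,d\Pi=\int G^2V_ab_a\,d\Pi,\qquad\int\beta G^2V_0H\,d\Pi=\int(G^2b_0+2GV_0G)\,d\Pi.$$

Hence

$$\int G^2(\kappa\beta H-Cn)\,d\Pi\le\sum_{a=0}^q\int(V_aG)^2d\Pi.\tag{11}$$

*Step 2: leaving the region of high disagreement.* Let $f\in L^2(\varpi)$ and $u=Pf$. Then $V_au(x)$ is $-\beta$ times the covariance, under $P(x,\cdot)$, of $f$ and the derivative of $H$ along $V_a$ in $x$.

That derivative is a sum of independent terms, one for each $z_i$. The square of the $i$-th term is at most $C\sum_jw_{ij}\operatorname{dist}^2(z_i,x_j)$. So (10) gives

$$(V_au)^2\le C\beta(\beta h+n\ell)\big(P(f^2)-u^2\big).$$

Apply (11) to $G=u(x)(\beta H+n\ell)^{-1/2}$. Since $|V_aH|\le CH$ and $H\ge h$, we obtain

$$\int u^2\,\frac{\kappa\beta H-C'n}{\beta H+n\ell}\,d\Pi\le C'\beta\big(\|f\|^2-\|u\|^2\big)$$

for a constant $C'$, with norms in $L^2(\varpi)$.

Let $A=1+2C'/\kappa$ and $\Omega=\{\beta h>An\ell\}$. The fraction is at least $\kappa/2$ for $x\in\Omega$, and at least $-C'$ elsewhere. As $\beta\ge1$, the terms outside $\Omega$ can be discarded. This leaves

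$$\|1_\Omega Pf\|^2\le\Big(1+\frac{\kappa}{2C'\beta}\Big)^{-1}\|f\|^2.$$

By (10), $P(x,\cdot)\le e^{\beta h(x)+2C_0n\ell}\varpi$. By invariance, the same bound holds for every $P^j(x,\cdot)$ with $j\ge1$. Thus the chain started at $x$ stays in $\Omega$ during rounds $1,\dots,t$ with probability at most

$$\exp\big(\beta h(x)+2C_0n\ell-c(t-1)/\beta\big).$$

Put $A'=A+2C_0+3$. Since $Z\le e^{-\beta h}$, we have $\varpi(\beta h>A'n\ell)\le e^{-A'n\ell}$. From any state outside $\Omega$, the probability of $\beta h>A'n\ell$ at a given later time is therefore at most $e^{-n\ell}$.

Choose $C_3$ large. By the strong Markov property, a stage that starts with $\beta h\le2A'n\ell$ ends with $\beta h\le A'n\ell$, except with probability $2e^{-n\ell}$.

*Step 3: the schedule.* The starting condition holds at $\beta=1$, because $h\le\pi^2n/2$. Each successful stage supplies it for the next. At the end, $\mathcal E\le3A'\gamma/C_2$.

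Given $C_2$, choose $C_1$ so large that $1+\log\beta\le\ell$ throughout and $4\ell e^{-n\ell}\le\vartheta$. There are at most $2\ell$ stages, so the failure probability is at most $\vartheta$. The stage lengths sum to $O(n^2\ell^2/\gamma)$.

*Step 4: the local phase.* This step follows the convexity argument of [1], [3]. Apply the spectral gap inequality in a fixed smooth embedding of $\mathcal M$, which is bi-Lipschitz. Let $o$ be the agent's state nearest to the Euclidean mean. Then

$$\sum_i\operatorname{dist}^2(x_i,o)\le C\mathcal E/\gamma.\tag{12}$$

For $C_2$ large, all agents lie in a small convex ball around $o$ on which $F=\frac12\operatorname{dist}^2(o,\cdot)$ has Hessian at least $g/2$. Consequently,

$$\sum_i\langle\nabla_i\mathcal E,\nabla F(x_i)\rangle\ge\sum_{i,j}w_{ij}\Big(F(x_i)-F(x_j)+\tfrac14\operatorname{dist}^2(x_i,x_j)\Big)=\mathcal E.$$

With (12), this gives $|\nabla\mathcal E|^2\ge\gamma\mathcal E/C$.

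In nonnegative curvature, testing the index forms on linearly interpolated fields gives $\operatorname{Hess}\mathcal E\preceq2\,\mathrm{Id}$. A step with $s=1/2$ therefore satisfies

$$\mathcal E(x^+)\le\mathcal E(x)-\tfrac14|\nabla\mathcal E|^2\le(1-c\gamma)\mathcal E(x).$$

The smallness condition persists, so the estimate iterates. Finally, (12) converts it into the stated variance bound. $\blacksquare$

### E. Proof of Theorem V.1

Give $\mathcal M=\mathbb{CP}^k$ the Fubini–Study metric $g$ with curvatures in $[1/4,1]$, and fix $\theta\in(0,1)$. We find an almost stable network by raising the exponent of the energy, a device of Sacks and Uhlenbeck [17]. We then stabilize it by a small change of metric.

*Step 1: an equilibrium.* Embed $\mathcal M$ in a Euclidean space. Choose $r>0$ so that $3r$ is below the injectivity radius, and so that any three points at mutual distance at most $r$ span a flat triangle inside a fixed tubular neighborhood.

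Triangulate $\mathbb S^2$ with $O(\epsilon^{-2})$ edges of length $O(\epsilon)$. For a placement of the vertices in $\mathcal M$ with edge lengths $l_e$, let $F=\sum_el_e^{2+\theta}$. If $F\le r^{2+\theta}$, affine interpolation followed by projection defines a map $\mathbb S^2\to\mathcal M$. Its homotopy class is locally constant in the placement.

Placing the vertices on a projective line gives a nontrivial class with $F=O(\epsilon^\theta)$. For small $\epsilon$, the minimum of $F$ in this class is thus below $r^{2+\theta}$. It is attained at a local minimizer $x$ that is not a consensus.

Contract the edges of length zero. Give the remaining edges weights $w_e$ proportional to $l_e^\theta$, adding the weights of parallel edges. With a small proportionality constant, these weights extend to a matrix satisfying Assumption II.1. The first-order condition for $F$ says that $x$ is a smooth equilibrium of $\mathcal E$.

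*Step 2: almost stability.* For an $H^1$ field $J$ along the edges that agrees at the vertices, put

$$A_1=\sum_ew_e\int|J'|^2,\qquad A_2=\sum_ew_el_e^2\int|J^\perp|^2,\qquad A_3=\sum_ew_e\int\mathcal R(J,\dot\alpha_e).$$

Then $0\le A_3\le A_2$. The first variation of $l_e$ has square at most $\int|J'|^2$. The second-order condition for $F$ therefore gives $(1+\theta)A_1\ge A_3$. It follows that $(1-\theta)A_1\ge(1-2\theta)A_3$, and so

$$A_1-A_3\ge\theta A_1-2\theta A_2.\tag{13}$$

*Step 3: nondegeneracy.* We claim that $A_1+A_2\ge c_*\|J\|_\infty^2$ for some $c_*>0$. Otherwise, compactness gives a unit field $J$ that is parallel and tangent along every edge.

For adjacent vertices $i,j$ of the triangulation, the geodesic flow then carries $J_i$ to $J_j$ in a time $t_{ij}=-t_{ji}$ with $|t_{ij}|=l_{ij}$. Around a triangle, these times sum to a period of absolute value below $3r$, which must be zero. As $\mathbb S^2$ is simply connected, $t_{ij}=t_j-t_i$ for some numbers $t_i$. The derivative of $\mathcal E$ in the direction $(t_iJ_i)_i$ is then $\sum_ew_el_e^2>0$, a contradiction.

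*Step 4: changing the metric.* Two of the short geodesic edges meet in at most one point or in a common segment. Their union $\Gamma$ is therefore an embedded curve outside a finite set.

Let $\chi:\mathcal M\to[0,1]$ be smooth, vanish near that finite set, and equal $1$ outside a neighborhood of it. By Step 3, the neighborhood can be taken so small that, for all $J$,

$$A_2^\chi:=\sum_ew_el_e^2\int\chi|J^\perp|^2\ge A_2-\tfrac16(A_1+A_2).$$

Fix a smooth $\upsilon:[0,\infty)\to[0,\infty)$ with $\upsilon(t)=t$ near $0$ and $\upsilon=0$ on $[1,\infty)$. For small $a>0$, set

$$\omega=\chi\,a^2\,\upsilon\big(\operatorname{dist}^2(\cdot,\Gamma)/a^2\big).$$

This function is smooth and nonnegative. Along $\Gamma$ it vanishes and has Hessian $2\chi|J^\perp|^2$. The terms in its first two derivatives that involve derivatives of $\chi$ tend to zero with $a$. So $\|\omega\|_{C^2}$ is bounded by an absolute constant once $a$ is small.

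Let $g'=(1+3\theta\omega)g$. Then $\|g'-g\|_{C^2}=O(\theta)$, so $g'$ has positive curvature with ratio above $\delta$ when $\theta$ is small.

Since $g'\succeq g$, with equality to first order along $\Gamma$, the edges remain unique minimizing geodesics. Their index forms only increase, so no conjugate points appear, and $x$ remains a smooth equilibrium. By (13), the new total index form is

$$A_1-A_3+3\theta A_2^\chi\ge\tfrac\theta2(A_1+A_2).$$

Evaluating it on Jacobi fields shows that the Hessian of $\mathcal E$ is positive definite. As in Appendix D, the Hessian is at most $2\,\mathrm{Id}$. For $0<s\le1/2$, the derivative of (1) at $x$ thus has spectrum in $[0,1)$, and $x$ is attracting. $\blacksquare$

## References

[1] E. Sahinoglu and S. Shahrampour, "Decentralized online Riemannian optimization beyond Hadamard manifolds," arXiv:2509.07779.

[2] H. Chen and Q. Sun, "Decentralized online Riemannian optimization with dynamic environments," arXiv:2410.05128.

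[3] R. Tron, B. Afsari, and R. Vidal, "Riemannian consensus for manifolds with bounded curvature," *IEEE Trans. Autom. Control*, 2013.

[4] D. T. Nguyen and C. A. Uribe, "On the finite-time analysis of intrinsic decentralized Riemannian optimization," arXiv:2612.47449.

[5] J. Markdahl, J. Thunberg, and J. Gonçalves, "Almost global consensus on the $n$-sphere," *IEEE Trans. Autom. Control*, 2018.

[6] A. D. McRae and N. Boumal, "Benign landscapes of low-dimensional relaxations for orthogonal synchronization on general graphs," *SIAM J. Optim.*, 2024.

[7] J. Markdahl, "Synchronization on Riemannian manifolds: Multiply connected implies multistable," arXiv:1906.07452.

[8] H. B. Lawson and J. Simons, "On stable currents and their application to global problems in real and complex geometry," *Ann. of Math.*, 1973.

[9] R. Howard, "The nonexistence of stable submanifolds, varifolds, and harmonic maps in sufficiently pinched simply connected Riemannian manifolds," *Michigan Math. J.*, 1985.

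[10] T. Okayasu, "Pinching and nonexistence of stable harmonic maps," *Tôhoku Math. J.*, 1988.

[11] X. Han and Y. Wen, "Nonexistence of weakly stable Yang–Mills fields," arXiv:2601.17649.

[12] M. J. Micallef and J. D. Moore, "Minimal two-spheres and the topology of manifolds with positive curvature on totally isotropic two-planes," *Ann. of Math.*, 1988.

[13] E. A. Ruh, "Curvature and differentiable structure on spheres," *Comment. Math. Helv.*, 1971.

[14] J. Cheeger and D. G. Ebin, *Comparison Theorems in Riemannian Geometry*. North-Holland, 1975.

[15] P. Petersen, *Riemannian Geometry*, 3rd ed. Springer, 2016.

[16] D. Bakry, F. Barthe, P. Cattiaux, and A. Guillin, "A simple proof of the Poincaré inequality for a large class of probability measures including the log-concave case," *Electron. Commun. Probab.*, 2008.

[17] J. Sacks and K. Uhlenbeck, "The existence of minimal immersions of 2-spheres," *Ann. of Math.*, 1981.
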